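# Subtract the Bellman Equations! A Short Proof of the Lookahead Pessimism Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

The lookahead pessimistic MDP (LP-MDP) of Wang, Ye, Murphy and Chen [2024] lets an offline agent cross an uncertain region at a worst-case price. Their main theorem bounds the suboptimality of the resulting policy, using three auxiliary MDPs and two applications of the simulation lemma. We give a proof from one scalar inequality and one stopping time, with no MDP beyond those in the statement. The statement itself needs a correction: as printed, it fails on a three-state MDP. We prove the corrected guarantee for every lookahead depth, with the original hypotheses and constants. The argument also gives a sharper bound that charges each trajectory only once.

## 1 Introduction

In model-based offline reinforcement learning (RL), a policy is optimized in a model that is reliable only where the data are informative. The pessimistic MDP (P-MDP) of Kidambi et al. [2020] assigns minimal reward forever after an uncertain transition. The LP-MDP of Wang et al. [2024] is more lenient. If every state that the model can reach in $k$ steps is reliable, the agent receives minimal reward in the meantime and resumes from the worst of those states.

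Theorem 1 of Wang et al. is the performance guarantee for this construction, and theirs is the only proof we know. Its main difficulty is that the state that is worst in the learned model need not be worst in the environment. Beyond the hybrid MDP in their statement, they therefore build a second pessimistic MDP with its own minimizers, and then another MDP that transplants those minimizers into the learned model. These are linked by the simulation lemma and by two comparison claims (their Equations 37 and 42), each of which implicitly needs a monotonicity argument for a fixed point.

This detour can be avoided. The state that the environment actually reaches is one of the candidates in the minimum that defines the LP-MDP. We compare with that random state directly, so a second minimizer is never needed. Subtracting Bellman equations then gives $m\le\gamma m+\varepsilon$, where the single number $m$ controls the model error for both the learned and the optimal policy.

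**Main Contributions:**

- We give a short, self-contained proof of the LP-MDP guarantee (Theorem 1, proved in Appendix A.2). It uses no simulation lemma, no comparison principle and neither of the two extra MDPs.
- We show that the printed inequality is false, and that each of our corrections to it is needed (Section 4). No hypothesis is added.
- We obtain a first-hit bound that is never worse than the P-MDP guarantee (Corollary 1).

## 2 Backgrounds and Preliminaries

**Notations.** The true MDP has countable state and action spaces, kernel $p$, rewards $r\in[-R,R]$ and discount $\gamma\in(0,1)$. Policies are stationary and may be randomized. We write $x=(s,a)$ and $x_t=(s_t,a_t)$ for state-action pairs, and $pf(x)=\sum_{s'}p(s'|x)f(s')$. Every value function is bounded in absolute value by $H:=R/(1-\gamma)$. Any term with a factor $\gamma^\infty$ is zero.

**Model error.** The learned kernel is $\widehat p$, and its error is the total variation distance $d(x):=\frac12\|\widehat p(\cdot|x)-p(\cdot|x)\|_1$. Thus

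$$
|\widehat pf(x)-pf(x)|\le 2H\,d(x)\qquad\text{whenever }|f|\le H. \tag{1}
$$

For a threshold $\xi\ge0$, the uncertain set is $\mathcal U:=\{x:d(x)\ge\xi\}$.

## 3 The Lookahead Pessimistic MDP

Definitions 1 and 2 are due to Wang et al. [2024]. Fix a policy $\widetilde\pi$ and a depth $K\ge0$, and let $I:=\{1,\dots,K\}\cup\{\infty\}$.

**Definition 1 (Lookahead Set).** For a kernel $p'$ and a policy $\pi$, the set $\mathcal L^{\pi,k}_{p'}(x)$ is the support of $s_k$ when $x_0=x$ and later actions follow $\pi$. A pair $x\in\mathcal U$ belongs to $\mathcal U_k$ if $k$ is the least index in $\{1,\dots,K\}$ such that

$$
d(s',a')\le\xi\quad\text{whenever } s'\in\mathcal L^{\widetilde\pi,k}_{\widehat p}(x)\text{ and }\widetilde\pi(a'|s')>0 .
$$

If there is no such index, $x$ belongs to $\mathcal U_\infty$ (their $\mathcal U_{-(1:K)}$).

**Definition 2 (LP-MDP).** In the LP-MDP $\widetilde p$ of $\widetilde\pi$, playing $x$ earns $r(x)$, and the process continues as follows.

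- If $x\notin\mathcal U$, the next state is drawn from $\widehat p(\cdot|x)$.
- If $x\in\mathcal U_\infty$, every later reward is $-R$.
- If $x\in\mathcal U_k$ with $k\le K$, the process passes through $k-1$ external states of reward $-R$. At step $k$ it arrives at

$$
\sigma(x)\in\operatorname*{arg\,min}_{s'\in\mathcal L^{\widetilde\pi,k}_{\widehat p}(x)}W(s'),
$$

where $W$ is the value function of $\widetilde\pi$ in $\widetilde p$.

The case $K=0$ is the P-MDP. The *hybrid MDP* $\widetilde q$ agrees with $\widetilde p$ on $\mathcal U$, with the same $\sigma$, and uses the true kernel $p$ off $\mathcal U$.

### 3.1 Theoretical Analysis

Let $\pi^\star$ be optimal in the true MDP. The setting involves four value functions.

| Policy | MDP | State value | Action value |
|---|---|---|---|
| $\pi^\star$ | true MDP $p$ | $V^\star$ | $Q^\star$ |
| $\pi^\star$ | hybrid MDP $\widetilde q$ | $Z$ | $Q_Z$ |
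| $\widetilde\pi$ | LP-MDP $\widetilde p$ | $W$ | $Q_W$ |
| $\widetilde\pi$ | true MDP $p$ | $V$ | $Q_V$ |

As in Wang et al., $\widetilde\pi$ is an *equilibrium policy* if it is optimal in its own LP-MDP, with that MDP held fixed. A one-step deviation then cannot help:

$$
Q_W(s,a)\le W(s)\qquad\text{for all }s,a. \tag{2}
$$

**Definition 3 (Hitting Weights).** Run $\pi^\star$ in the true MDP from $s$. Let $\tau$ and $T_k$ be the first times $t\ge0$ at which $x_t\in\mathcal U$ and $x_t\in\mathcal U_k$, respectively. For $k\in I$, put

$$
w_k:=\mathbb E\big[\gamma^\tau\mathbf 1\{x_\tau\in\mathcal U_k\}\big],\qquad
\rho_k:=\sum_{x\in\mathcal U_k}\Pr(x\text{ is ever played}),\qquad
\theta_k:=\mathbb E\big[\gamma^{T_k}\mid T_k<\infty\big].
$$

Sets $\mathcal U_k$ that are hit with probability zero are omitted from all sums, and $\infty\cdot0=0$.

For $k\in I$ let $b_k:=\sum_{i=1}^{k-1}\gamma^iR$. The cost of hitting $\mathcal U_k$ is

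$$
c_k:=2b_k+\gamma^k\Delta_k,\qquad
\Delta_k:=\sup_{x\in\mathcal U_k}\ \sup_{s'\in\mathcal L^{\pi^\star,k}_{p}(x)}\big(V^\star(s')-Z(\sigma(x))\big)\quad(k\le K). \tag{3}
$$

In particular $c_\infty=2\gamma H$.

**Theorem 1 (Performance Guarantee).** *Let $\widetilde\pi$ be an equilibrium policy, and suppose that*

$$
\mathcal L^{\widetilde\pi,k}_{p}(x)\subseteq\mathcal L^{\widetilde\pi,k}_{\widehat p}(x)\qquad\text{for all }1\le k\le K\text{ and }x\in\mathcal U_k. \tag{4}
$$

*Then for every state $s$,*

$$
V^\star(s)-V(s)\le\frac{4\gamma\xi R}{(1-\gamma)^2}+\sum_{k\in I}w_kc_k. \tag{5}
$$

*Consequently, with $[u]_+=\max\{u,0\}$,*

$$
V^\star(s)-V(s)\le
\underbrace{\frac{4\gamma\xi R}{(1-\gamma)^2}}_{\text{(a)}}
+\underbrace{\frac{2\rho_\infty\theta_\infty R}{1-\gamma}}_{\text{(b)}}
+\underbrace{\sum_{k=1}^K\rho_k\theta_k\Big[\sum_{i=1}^{k-1}2\gamma^iR+\gamma^k\Delta_k\Big]_+}_{\text{(c)}}. \tag{6}
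$$

**Relation to the printed statement.** Hypothesis (4) is the one stated and used in the appendix of Wang et al. Their main text has $\widetilde p$ in place of $\widehat p$. That version is a stronger assumption, since it shrinks the right side of (4) to $\{\sigma(x)\}$. They leave the hitting time undefined on trajectories that miss the set, and we read their $\mathbb E[\gamma^{T_k}]$ as $\theta_k$.

Inequality (6) is then their Equation 13, with term (c) corrected in two places. They take no positive part, and in place of $\Delta_k$ they use

$$
\Delta_k^{\rm pr}:=\max_{x\in\mathcal U_k}\ \max_{s',s''\in\mathcal L^{\widetilde\pi,k}_{p}(x)}\big(V^\star(s')-Z(s'')\big). \tag{7}
$$

The two states that have to be compared are the one reached by $\pi^\star$ and the state $\sigma(x)$. The set in (7) need not contain either. When it contains all of these states and the printed costs are nonnegative, we have $\Delta_k\le\Delta_k^{\rm pr}$, and (6) implies the printed bound.

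The faulty step in the original proof is the estimate of $V^\star-Z$ (their Equations 26 and 28). On any instance where that estimate holds, Step 1 of our proof gives their bound exactly as printed.

Since $c_k\le2b_k+2\gamma^kH=2\gamma H$ and $\sum_kw_k=\mathbb E[\gamma^\tau]$, inequality (5) also has the following consequence.

**Corollary 1.** *Under the hypotheses of Theorem 1, for every $K$,*

$$
V^\star(s)-V(s)\le\frac{4\gamma\xi R}{(1-\gamma)^2}+\frac{2\gamma R}{1-\gamma}\,\mathbb E[\gamma^\tau].
$$

The right side is at most the P-MDP bound of Kidambi et al. [2020, Corollary 2] with exact planning and a known initial state.

## 4 Counterexamples

Throughout this section $R=1$, $\gamma=3/4$ and $\xi=1/1000$. Hence $H=4$ and term (a) equals $0.048$.

### 4.1 Three States Refute the Printed Bound

Take $K=2$ and states $o,z,z'$. The states $z,z'$ are absorbing, have reward $0$ and are modeled exactly. Both actions at $o$ have reward $1$.

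| Action at $o$ | True next state | Modeled next state |
|---|---|---|
| stay | $o$ | uniform on $\{o,z\}$ |
| quit | $z$ | uniform on $\{z,z'\}$ |

Both pairs have error $1/2$. Let $\widetilde\pi$ quit, so that $(o,\text{quit})\in\mathcal U_1$. The modeled lookahead sets of $(o,\text{stay})$ are $\{o,z\}$ and then $\{z,z'\}$, so this pair is in $\mathcal U_2$.

Take $\sigma=z$ for both pairs. Both relevant true lookahead sets under $\widetilde\pi$ equal $\{z\}$, so both versions of hypothesis (4) hold. Also $Q_W(o,\text{quit})=1>1-\gamma=Q_W(o,\text{stay})$, so $\widetilde\pi$ is an equilibrium policy.

The optimal policy stays forever, so $V^\star(o)-V(o)=4-1=3$. It hits $\mathcal U_2$ at time $0$, with $\rho_2=1$, and plays no other pair. As $\Delta^{\rm pr}_2=V^\star(z)-Z(z)=0$, the printed theorem asserts

$$
3\le0.048+2\gamma=1.548,
$$

which is false. The failure does not depend on the convention for infinite hitting times. It persists if (7) uses the lookahead set of $\widehat p$, or if $s''$ is replaced by $\sigma(x)$. With (3), the cost is $c_2=15/4$, which is exactly $V^\star(o)-Z(o)$.

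### 4.2 The Remaining Changes Are Needed

In these examples $K=1$ and (4) holds. Transitions are modeled exactly unless stated otherwise.

**The second state must be allowed to be $\sigma(x)$.** Let $z_+,z_-,z$ be absorbing with rewards $1,-1,0$. At a state $o$ of reward $0$, one action leads to $z$. The other leads to $z_+$ but is modeled as uniform on $\{z_+,z_-\}$. Then $\sigma=z_-$, and the equilibrium policy goes to $z$ and loses $\gamma H=3$. Taking $s''$ from the true lookahead set $\{z_+\}$ would give the bound $0.048$.

**The expectation must be conditional.** Add to the last example a start state of reward $0$ that moves to $o$ with probability $0.1$ and to $z$ otherwise. The loss is $0.225$, while $\rho_1=0.1$ and $c_1=6$. Replacing $\theta_1$ by the unconditional mean $\mathbb E[\gamma^{T_1}]=0.075$ would give the bound $0.093$.

**The positive part cannot be dropped from (6).** Take one action and states $u_1,\dots,u_N,y,y',z$. All rewards are $1$, except for reward $0$ at the absorbing state $z$. In the model, each $u_i$ moves uniformly to $\{y,y'\}$, and both $y$ and $y'$ move uniformly to $\{u_1,\dots,u_N\}$. The true kernel differs in two ways: each $u_i$ moves to $y$, and $y$ is diverted to $z$ with probability $\eta=\xi/2$.

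Then $\mathcal U=\mathcal U_1=\{u_1,\dots,u_N\}$. Since $W=H$ off $z$, we may take $\sigma=y'$. Now $Z(y')=H$ and $V^\star(y)\le H-\gamma\eta H$, so $c_1\le-\gamma^2\eta H$. From $u_1$ we have $\theta_1=1$, and the number of visits to $\mathcal U_1$ is geometric with mean $1/\eta$. Hence $\rho_1\to1/\eta$ as $N\to\infty$. Without the positive part, the bound would be at most $0.048-2.25+o(1)$, although the loss is $0$.

## 5 Related Works

**Pessimism in Offline RL.** The LP-MDP, the form of its guarantee and the splitting of the loss at $Z$ are due to Wang et al. [2024]. The hitting-time analysis in our Step 2 follows Kidambi et al. [2020], and it descends from the known-state construction of Kearns and Singh [2002]. Measuring Bellman errors against the pessimistic value function is a standard device [Jin et al., 2021; Buckman et al., 2021].

**Dynamic Programming Tools.** An inequality of the form $m\le\gamma m+\varepsilon$ also drives the usual proof of the simulation lemma; see Lobel and Parr [2024, Appendix A]. Multi-step Bellman equations are familiar from options [Sutton et al., 1999]. That a worst-case backup lies below the true one is the basis of robust dynamic programming [Iyengar, 2005; Nilim and El Ghaoui, 2005]. Our simplification is to make this last comparison inside the scalar inequality, so that it does not need MDPs of its own.

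## 6 Conclusion

Once its lookahead term is corrected, the LP-MDP guarantee follows from two observations. Crossing an uncertain region contracts the existing overestimate and adds no new error. The optimal policy behaves identically in the true and hybrid MDPs until it first plays an uncertain pair.

## A Appendix

### A.1 Limitations

We prove the corrected inequality (6), not the printed one, which Section 4.1 refutes. Like the original theorem, ours takes the equilibrium policy and the minimizers $\sigma(x)$ as given. We make no claim of monotonicity in $K$, because the equilibrium can change with $K$.

### A.2 Proof of Theorem 1

**Step 1: one inequality for the model error.** Put $\varepsilon:=2\gamma\xi H$ and

$$
m:=\sup_s\,\max\{Z(s)-W(s),\ W(s)-V(s),\ 0\}\le2H .
$$

If $x\notin\mathcal U$, then by (1) there is a number $e$ with $|e|\le\varepsilon$ such that

$$
\begin{aligned}
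Q_Z(x)&=r(x)+\gamma\,pZ(x),\\
Q_W(x)&=r(x)+\gamma\,pW(x)+e,\\
Q_V(x)&=r(x)+\gamma\,pV(x).
\end{aligned}
$$

If $x\in\mathcal U_k$ with $k\in I$, run $\widetilde\pi$ in the true MDP from $x_0=x$. All rewards are at least $-R$, so

$$
\begin{aligned}
Q_Z(x)&=r(x)-b_k+\gamma^kZ(\sigma(x)),\\
Q_W(x)&=r(x)-b_k+\gamma^kW(\sigma(x)),\\
Q_V(x)&\ge r(x)-b_k+\gamma^k\,\mathbb E[V(s_k)].
\end{aligned}
$$

For $k=\infty$ the last terms vanish. For finite $k$, hypothesis (4) puts $s_k$ almost surely in the set over which $\sigma(x)$ minimizes $W$. Hence $W(\sigma(x))\le W(s_k)\le V(s_k)+m$.

In either display, subtracting consecutive lines therefore gives

$$
Q_Z(x)-Q_W(x)\le\gamma m+\varepsilon,\qquad Q_W(x)-Q_V(x)\le\gamma m+\varepsilon .
$$

Average the first inequality over $a\sim\pi^\star(\cdot|s)$ and use (2) to get $Z(s)-W(s)\le\gamma m+\varepsilon$. Average the second over $a\sim\widetilde\pi(\cdot|s)$ to get $W(s)-V(s)\le\gamma m+\varepsilon$. Thus $m\le\gamma m+\varepsilon$, and

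$$
Z(s)-V(s)\le2m\le\frac{2\varepsilon}{1-\gamma}=\frac{4\gamma\xi R}{(1-\gamma)^2}. \tag{8}
$$

**Step 2: stop at the first uncertain pair.** The MDPs $p$ and $\widetilde q$ agree off $\mathcal U$. Under $\pi^\star$, the trajectory up to and including $x_\tau$ thus has the same law in both. The rewards before time $\tau$ cancel, and the Markov property gives

$$
V^\star(s)-Z(s)=\mathbb E\big[\gamma^\tau\big(Q^\star(x_\tau)-Q_Z(x_\tau)\big)\big]. \tag{9}
$$

All rewards are at most $R$, so for $x\in\mathcal U_k$,

$$
Q^\star(x)\le r(x)+b_k+\gamma^k\sup_{s'\in\mathcal L_p^{\pi^\star,k}(x)}V^\star(s')\le Q_Z(x)+c_k .
$$

Hence (9) is at most $\sum_{k\in I}w_kc_k$. Adding (8) proves (5).

Finally, $x_\tau\in\mathcal U_k$ implies $\tau=T_k$. By the union bound,

$$
0\le w_k\le\Pr(T_k<\infty)\,\theta_k\le\rho_k\theta_k .
$$

So $w_kc_k\le\rho_k\theta_k[c_k]_+$. Since $c_\infty\le2R/(1-\gamma)$, this proves (6). $\square$

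### A.3 Additional Theorem

The printed range of $s'$ in (7) can be kept if every visit to $\mathcal U$ is charged. Define $c_k'$ as in (3), with $\mathcal L_p^{\widetilde\pi,k}(x)$ in place of $\mathcal L_p^{\pi^\star,k}(x)$. Let $A$ denote term (a), and let $n_k:=\sum_{t\ge0}\gamma^t\Pr(x_t\in\mathcal U_k)$ for $\pi^\star$ run in the true MDP from $s$.

**Theorem 2.** *Under the hypotheses of Theorem 1,*

$$
V^\star(s)-V(s)\le A+\sum_{k\in I}n_k\,(c_k'+\gamma A).
$$

*Proof.* Put $G:=V^\star-V-A$, and write $c'(x):=c_k'$ for $x\in\mathcal U_k$. Rewards are at most $R$ and $V\le V^\star$, so $Q_V-Q_Z\le c'$ on $\mathcal U$. Also $Q^\star-Q_V=\gamma A+\gamma\,pG$. Equations (8) and (9) now give

$$
G(s)\le\mathbb E\big[\gamma^\tau\big(c'(x_\tau)+\gamma A+\gamma G(s_{\tau+1})\big)\big].
$$

Iterate this over the successive visits to $\mathcal U$. After $j$ iterations the remainder is at most $\gamma^j\|G\|_\infty$, which tends to zero. The accumulated terms converge to $\sum_{k\in I}n_k(c_k'+\gamma A)$ by dominated convergence. $\square$
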